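\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\Sym}{{\rm Sym}}
\newcommand{\vecd}{{\rm vecd}}
\renewcommand{\vec}{{\rm vec}}
\newcommand{\E}{{\rm E}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Xr}{\mathring{X}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{An Exact Linearization and the Central Limit Theorem \\
for Geometric Averages of Positive Definite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives an elementary proof of Schwartzman's central limit theorem for the canonical geometric average of i.i.d.\ positive definite (PD) matrices. The proof rests on one matrix identity, which turns the nonlinear equation for the average into an exact linear relation with the arithmetic average of the log residuals. Uniqueness, consistency, asymptotic normality and the limiting covariance all follow from this identity. No Riemannian geometry, Baker--Campbell--Hausdorff expansion or general theorem on Fr\'echet means is used. Only a finite second moment is assumed. The covariance is obtained in closed form, which corrects a sign in the series originally given for it.
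\end{abstract}

%========================================================================
\section{Introduction}
\label{sec:intro}

For positive numbers, the central limit theorem (CLT) for the geometric average is immediate. Moving the reference point from $1$ to $e^\theta$ changes the log residual of an observation from $y$ to $z = y - \theta$. At the geometric average the residuals sum to zero, so $\theta = \bar y$ and the ordinary CLT applies. For positive definite (PD) matrices the new residual is $Z = \log(e^{-\Theta/2} e^Y e^{-\Theta/2})$, and in general $Y - Z \ne \Theta$. It is shown here that the scalar argument still works if the relation $y - z = \theta$ is replaced by
\begin{equation}
\label{eq:intro}
Y \cosh(\Theta/2) - \cosh(\Theta/2)\, Z = \cH\big[\,2\sinh(\Theta/2)\big],
\end{equation}
where $\cH$ is an explicit self-adjoint operator, depending on $Y$ and $\Theta$, with all eigenvalues at least $1$. The left side is linear in $Y$ and $Z$. Averaging over the sample therefore eliminates $Z$, as it does for scalars.

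The result to be proved is Theorem 2 of \citet{Schwartzman:2014}. It says that the canonical geometric average, also called the Karcher or affine-invariant mean, is asymptotically lognormal, and it identifies the limiting covariance. The original proof takes uniqueness and consistency from \citet{BP:2003}, using the nonpositive curvature of the set of PD matrices. It takes asymptotic normality from the manifold CLT of \citet{BP:2005}. It then computes the first terms of the Hessian of the squared distance from Goldberg's form of the Baker--Campbell--Hausdorff (BCH) series.

The manifold CLT can be replaced by other general theorems, such as those of \citet{Kendall:2011}, \citet{BL:2017} and \citet{Brunel:2023}, or Theorem 5.23 of \citet{Vaart:1998}. The BCH calculation can be replaced by a known closed form for the Hessian; see \citet{Rentmeesters:2011} and the related formulas of \citet{Bini:2013}. These routes keep three separate tasks: proving uniqueness and consistency, justifying a second-order expansion of the Fr\'echet function, and computing its Hessian. The same division appears in the recent CLT of \citet{Garcia:2026} for a surface inside the PD cone. Below, identity \eqref{eq:intro} replaces all three, and no second derivative is taken. The outside tools are the spectral theorem, dominated convergence, the strong law of large numbers and the CLT in Euclidean space.

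The first-order version of \eqref{eq:intro} at $\Theta = 0$ is classical. It is the formula for the derivative of $t \mapsto \log(e^{tA} e^Y e^{tA})$ associated with the decomposition theorem of \citet{Mostow:1955}; \citet{Bathory:2025} give a recent treatment. Applying scalar functions to left and right multiplication by two different matrices is also a standard device \citep{Hiai:1999}. The contribution here is the exact form \eqref{eq:intro}, for which I know no earlier source, and the proof built on it.

Section \ref{sec:identity} states the identity. Section \ref{sec:CLT} states the limit theorem and explains the correction of a sign in its original statement. Section \ref{sec:discussion} discusses the argument. Appendix \ref{sec:aux} collects standard facts, and Appendix \ref{sec:proofs} contains the proofs. References to \citet{Schwartzman:2014} are to the arXiv version; the later journal version has not been compared.

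%========================================================================
\section{The log residuals and their exact linearization}
\label{sec:identity}

\subsection{The canonical distance}

Let $\Sym(p)$ and $\Sym^+(p)$ be the sets of real symmetric and PD matrices of size $p \times p$, and let $q = p(p+1)/2$. The space $\R^{p\times p}$ carries the inner product $\langle A, B\rangle = \tr(A'B)$ and the Frobenius norm $|A|$. The spectral norm of a matrix, or of a linear operator on $\R^{p \times p}$, is written $\|\cdot\|$, and $\preceq$ is the positive semidefinite order. The canonical distance between $P, X \in \Sym^+(p)$ is
\[
d_{\rm C}(P,X) = \big|\log\big(P^{-1/2} X P^{-1/2}\big)\big|.
\]
Only this formula will be needed, not its geometric meaning.

For $Y, \Theta \in \Sym(p)$, the residual of $e^Y$ about $e^\Theta$ is
\begin{equation}
\label{eq:Z}
Z = Z(Y,\Theta) = \log\big(e^{-\Theta/2} e^Y e^{-\Theta/2}\big),
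\end{equation}
so that $d_{\rm C}(e^\Theta, e^Y) = |Z|$. Each of the three spectral norms is at most the sum of the other two (Appendix \ref{sec:norms}):
\begin{equation}
\label{eq:triangle}
\big|\, \|Z\| - \|\Theta\| \,\big| \le \|Y\| \le \|Z\| + \|\Theta\|.
\end{equation}

\subsection{The linearization identity}

Define the even continuous function
\[
h(x) = \frac{x}{2}\coth\frac{x}{2} = \frac{x}{e^x - 1} + \frac{x}{2}, \qquad h(0) = 1.
\]
The first expression gives $h(x) \ge 1$, and the second gives $h(x) \le 1 + |x|/2$. Given $Y$ and $\Theta$, put
\[
C = \cosh(\Theta/2), \qquad S = 2\sinh(\Theta/2), \qquad \cT[A] = YA - AZ \quad (A \in \R^{p\times p}).
\]
The operator $\cT$ is self-adjoint, so the spectral theorem defines
\[
\cH(Y,\Theta) = h(\cT).
\]
This operator is continuous in $(Y,\Theta)$. Since $\|\cT\| \le \|Y\| + \|Z\| \le 2\|Y\| + \|\Theta\|$, it satisfies
\begin{equation}
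\label{eq:Hbounds}
\Id \preceq \cH(Y,\Theta) \preceq \big(1 + \|Y\| + \|\Theta\|/2\big)\, \Id.
\end{equation}

\begin{lem}
\label{lem:identity}
For all $Y, \Theta \in \Sym(p)$,
\begin{equation}
\label{eq:identity}
YC - CZ = \cH(Y,\Theta)[S].
\end{equation}
\end{lem}

The proof, in Appendix \ref{sec:proof-identity}, consists of writing definition \eqref{eq:Z} as $e^{\cT}[e^{-\Theta/2}] = e^{\Theta/2}$ and solving for $\cT[C]$.

%========================================================================
\section{The canonical geometric average and its limiting distribution}
\label{sec:CLT}

\subsection{The canonical geometric mean and average}

Let $X$ be a random PD matrix and let $F(P) = \E\, d_{\rm C}^2(P,X)$. By \eqref{eq:triangle}, $F$ is finite everywhere if it is finite at one point. A minimizer of $F$ is called a canonical geometric mean. The following characterization is well known \citep{Karcher:1977,BP:2003,Moakher:2005}. To keep the argument self-contained, it is derived from Lemma \ref{lem:identity} in Appendix \ref{sec:proof-mean}.

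\begin{prop}
\label{prop:mean}
If $F$ is finite, then it has exactly one minimizer $M$, and $M$ is the only PD solution of
\begin{equation}
\label{eq:mean}
\E \log\big(M^{-1/2} X M^{-1/2}\big) = 0.
\end{equation}
\end{prop}

The canonical geometric average $\Xr$ of $X_1,\ldots,X_n$ is the canonical geometric mean of their empirical distribution.

The distance $d_{\rm C}(P,X)$ depends only on the eigenvalues of $P^{-1}X$. Hence, for any PD matrix $M$, replacing $X$ by $M^{-1/2} X M^{-1/2}$ replaces each minimizer $P$ of $F$ by $M^{-1/2} P M^{-1/2}$. This change of variables will be called \emph{centering at $M$}.

\subsection{The central limit theorem}

Write $Y \ominus Y = Y \otimes I - I \otimes Y$. The vectorization $\vecd:\Sym(p) \to \R^q$ and its duplication matrix $D$ are recalled in Appendix \ref{sec:vecd}.

\begin{thm}
\label{thm:CLT}
Let $X_1, X_2, \ldots$ be i.i.d.\ PD matrices for which $F$ is finite, and let $M$ be their canonical geometric mean. Put
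\[
Y_i = \log\big(M^{-1/2} X_i M^{-1/2}\big), \qquad \Sigma = \Cov(\vecd(Y_1)),
\]
and
\begin{equation}
\label{eq:K}
K = D'\, \E\big[h(Y_1 \ominus Y_1)\big]\, D.
\end{equation}
Then $K$ is finite, $K \succeq I$, $\Xr \to M$ almost surely, and
\begin{equation}
\label{eq:CLT}
\sqrt{n}\, \vecd\Big[\log\big(M^{-1/2} \Xr M^{-1/2}\big)\Big] \Rightarrow N\big(0, K^{-1} \Sigma K^{-1}\big).
\end{equation}
\end{thm}

The proof is in Appendix \ref{sec:proof-CLT}. Since $F(M) = \E|Y_1|^2$, the hypothesis is the same second moment condition as in \citet{Schwartzman:2014}. The assumption of a density made there is not needed, and $\Sigma$ may be singular.

\subsection{The series for $K$}
\label{sec:series}

The original statement specifies $K$ by the first terms of a series. From
\[
h(x) = 1 + \frac{x^2}{12} - \frac{x^4}{720} + \ldots, \qquad |x| < 2\pi,
\]
and $D'D = I$, formula \eqref{eq:K} expands as
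\begin{equation}
\label{eq:series}
K = I + D'\, \E\left[\frac{1}{12}(Y_1 \ominus Y_1)^2 - \frac{1}{720}(Y_1 \ominus Y_1)^4 + \ldots\right] D.
\end{equation}
Two points about equation (24) of \citet{Schwartzman:2014} need attention.

First, the quartic term is printed there with a plus sign. This is a slip: the BCH expansion in that paper's proof has the coefficient $-1/720$, and the sign changes when it is substituted into the derivative. The minus sign is forced. To see this, take $p \ge 2$ and $X_i = \exp(\varepsilon W_i)$, where the $W_i$ are bounded and have mean zero and a density. Then $M = I$ and $\Sigma$ is PD, so the covariance $K^{-1}\Sigma K^{-1}$ determines the PD matrix $K$. The two signs give matrices that differ at order $\varepsilon^4$, because $D'\E[(W_1 \ominus W_1)^4]D \ne 0$.

Second, the series inside \eqref{eq:series} diverges whenever two eigenvalues of $Y_1$ differ by more than $2\pi$. For general distributions it must therefore be read as the function in \eqref{eq:K}, which grows only linearly. Theorem \ref{thm:CLT} is the original theorem with the sign corrected and the series read in this way.

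\subsection{A confidence region for the canonical geometric mean}

The confidence region of \citet{Schwartzman:2014} can be computed without truncating a series. With $\hat Y_i = \log(\Xr^{-1/2} X_i \Xr^{-1/2})$, let
\[
\hat\Sigma = \frac1n \sum_{i=1}^n \vecd(\hat Y_i)\vecd(\hat Y_i)', \qquad
\hat K = \frac1n \sum_{i=1}^n D'\, h(\hat Y_i \ominus \hat Y_i)\, D.
\]
Because $\hat Y_i = Z(\log X_i, \log \Xr)$, Lemma \ref{lem:LLN} in Appendix \ref{sec:LLN} and the bound \eqref{eq:triangle} show that $\hat\Sigma \to \Sigma$ and $\hat K \to K$ almost surely. If $\Sigma$ is PD, it follows that the set of $P \in \Sym^+(p)$ satisfying
\[
n\, v(P)' \hat K \hat\Sigma^{-1} \hat K\, v(P) \le \chi^2_{q,1-\alpha}, \qquad v(P) = \vecd\big[\log\big(P^{-1/2}\Xr P^{-1/2}\big)\big],
\]
contains $M$ with probability tending to $1-\alpha$.

%========================================================================
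\section{Discussion}
\label{sec:discussion}

\subsection{The role of the identity}

A Taylor expansion of the equation for $\Xr$ is useful only after $\Xr$ is known to be close to $M$. This is why the usual proofs need a separate consistency theorem. Identity \eqref{eq:identity} holds for every $\Theta$ and has no remainder, so a single equation, \eqref{eq:averaged} below, gives both the closeness and the limit. The scalar inequality $h \ge 1$ does the work of nonpositive curvature. The bound $h(x) \le 1 + |x|/2$ supplies the integrability that a general CLT would require as a hypothesis.

\subsection{The Jacobian of the matrix logarithm}

The other theorem of \citet{Schwartzman:2014}, the Jacobian in the lognormal densities, is also a consequence. Let $X = e^Y$ have eigenvalues $\lambda_j = e^{y_j}$. At $t = 0$ the curve $e^{-t\Theta/2} X e^{-t\Theta/2}$ has velocity $-(\Theta X + X\Theta)/2$, and by \eqref{eq:derivative} below its logarithm has velocity $-\cH(Y,0)[\Theta]$. In an orthonormal eigenbasis of $X$, the derivative of $\log$ therefore multiplies entry $(j,k)$ by
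\[
\frac{2\,h(y_j - y_k)}{\lambda_j + \lambda_k} = \frac{\log\lambda_j - \log\lambda_k}{\lambda_j - \lambda_k},
\]
read as $1/\lambda_j$ when $\lambda_j = \lambda_k$. This is the classical Daleckii--Krein formula \citep[Ch.~V]{Bhatia:1997}. The Jacobian is the product of these factors over $j \le k$.

%========================================================================
\appendix

\section{Auxiliary definitions and results}
\label{sec:aux}

\subsection{Vectorization and the operator $\cH(Y,0)$}
\label{sec:vecd}

For $A \in \Sym(p)$, the vector $\vecd(A)$ lists the diagonal entries of $A$, followed by $\sqrt2$ times the entries below the diagonal. If $\vec$ denotes column stacking, the $p^2 \times q$ matrix $D$ is defined by $\vec(A) = D\,\vecd(A)$, and $D'D = I$.

At $\Theta = 0$ one has $Z = Y$ and $\cT[A] = YA - AY$. In an orthonormal eigenbasis of $Y$, with eigenvalues $y_j$, the operator $\cH(Y,0)$ multiplies entry $(j,k)$ by $h(y_j - y_k)$. Thus it maps $\Sym(p)$ into itself, and
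\begin{equation}
\label{eq:HY}
\cH(Y,0)[Y] = Y.
\end{equation}
Also, $\vec(YA - AY) = -(Y \ominus Y)\vec(A)$ and $h$ is even, so
\begin{equation}
\label{eq:Hvecd}
\vecd\big(\cH(Y,0)[A]\big) = D'\, h(Y \ominus Y)\, D\, \vecd(A), \qquad A \in \Sym(p).
\end{equation}

\subsection{The norm inequalities}
\label{sec:norms}

By \eqref{eq:Z}, $e^{-\|Y\|} e^{-\Theta} \preceq e^Z \preceq e^{\|Y\|} e^{-\Theta}$. So the largest eigenvalues of $Z$ and $-\Theta$ differ by at most $\|Y\|$, and so do the smallest. This gives the first inequality in \eqref{eq:triangle}. The second follows by applying the first to $Y = Z(Z,-\Theta)$.

\subsection{The strong law with an estimated parameter}
\label{sec:LLN}

The following standard fact goes back at least to \citet{Jennrich:1969}.

\begin{lem}
\label{lem:LLN}
Let $Y_1, Y_2, \ldots$ be i.i.d.\ in $\Sym(p)$, and let $\Theta_n \to \Theta_0$ almost surely. Let $f(Y,\Theta)$ be continuous, with values in a finite-dimensional normed space, and suppose that $\E \sup_{|\Theta - \Theta_0| \le 1} \|f(Y_1,\Theta)\| < \infty$. Then $n^{-1}\sum_{i=1}^n f(Y_i,\Theta_n) \to \E f(Y_1,\Theta_0)$ almost surely.
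\end{lem}

\begin{proof}
Let $w_k(Y) = \sup_{|\Theta - \Theta_0| \le 1/k} \|f(Y,\Theta) - f(Y,\Theta_0)\|$. For each $k$, the strong law applied to $f(Y_i,\Theta_0)$ and $w_k(Y_i)$ shows that the limit superior of the error is at most $\E w_k(Y_1)$, almost surely. By dominated convergence, $\E w_k(Y_1) \to 0$.
\end{proof}

%========================================================================
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:identity}}
\label{sec:proof-identity}

Left and right multiplications commute, so $e^{\cT}[A] = e^Y A e^{-Z}$. Since $e^{-Z} = e^{\Theta/2} e^{-Y} e^{\Theta/2}$, this gives $e^{\cT}[e^{-\Theta/2}] = e^{\Theta/2}$. Substituting $e^{\pm\Theta/2} = C \pm S/2$,
\[
\big(e^{\cT} - \Id\big)[C] = \tfrac12\big(e^{\cT} + \Id\big)[S].
\]
Apply $b(\cT)$ to both sides, where $b(x) = x/(e^x - 1)$ and $b(0) = 1$. For all real $x$ one has $b(x)(e^x - 1) = x$ and $b(x)(e^x+1)/2 = h(x)$. Hence $\cT[C] = h(\cT)[S]$, which is \eqref{eq:identity}. \qed

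\subsection{Proof of Proposition \ref{prop:mean}}
\label{sec:proof-mean}

Write $Y = \log X$, so that $F(e^\Theta) = \E|Z(Y,\Theta)|^2$. By \eqref{eq:triangle} and dominated convergence, this is continuous in $\Theta$. It is also at least $\E(\|\Theta\| - \|Y\|)_+^2$, which tends to infinity with $\|\Theta\|$. So a minimizer exists.

\emph{Every minimizer solves \eqref{eq:mean}.} After centering at the minimizer, the claim is that $\E Y = 0$. Fix $\Theta \in \Sym(p)$, and let a subscript $t$ indicate that $\Theta$ is replaced by $t\Theta$. By Lemma \ref{lem:identity},
\[
Y - Z_t = \cT_t[I] = \cH(Y,t\Theta)[S_t] - \cT_t[C_t - I].
\]
Since $S_t = t\Theta + O(t^3)$ and $C_t - I = O(t^2)$,
\begin{equation}
\label{eq:derivative}
(Y - Z_t)/t \to \cH(Y,0)[\Theta] \qquad \text{as } t \to 0.
\end{equation}
By \eqref{eq:triangle} and \eqref{eq:Hbounds}, for $0 < |t| \le 1$ the norms of $(Y - Z_t)/t$ and $Y + Z_t$ are at most $c(1 + |Y|)$, where $c$ depends only on $p$ and $\Theta$. Dominated convergence, self-adjointness and \eqref{eq:HY} now give
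\[
\frac{F(I) - F(e^{t\Theta})}{t} = \E\Big\langle Y + Z_t, \frac{Y - Z_t}{t}\Big\rangle
\to 2\,\E\big\langle Y, \cH(Y,0)[\Theta]\big\rangle = 2\langle \E Y, \Theta\rangle.
\]
This derivative vanishes for every $\Theta$ because $I$ is a minimizer. Hence $\E Y = 0$.

\emph{Every solution of \eqref{eq:mean} equals every minimizer.} Center at the solution, so that $\E Y = 0$. If $e^\Theta$ is a minimizer, then $\E Z = 0$ by the preceding step. Taking expectations in \eqref{eq:identity} gives $\big(\E\,\cH(Y,\Theta)\big)[S] = 0$. As $\E\,\cH(Y,\Theta) \succeq \Id$, it follows that $S = 0$, and so $\Theta = 0$. \qed

\subsection{Proof of Theorem \ref{thm:CLT}}
\label{sec:proof-CLT}

Center at $M$. The observations become $e^{Y_i}$, with $\E Y_1 = 0$ by Proposition \ref{prop:mean}. Their average becomes $e^{\Theta_n}$, where $\Theta_n = \log(M^{-1/2}\Xr M^{-1/2})$. Proposition \ref{prop:mean} for the empirical distribution gives $\sum_{i=1}^n Z(Y_i,\Theta_n) = 0$. Averaging \eqref{eq:identity} over the sample therefore yields
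\begin{equation}
\label{eq:averaged}
\bar Y C_n = \cH_n[S_n], \qquad \cH_n = \frac1n \sum_{i=1}^n \cH(Y_i,\Theta_n) \succeq \Id,
\end{equation}
where $\bar Y = n^{-1}\sum_i Y_i$, $C_n = \cosh(\Theta_n/2)$ and $S_n = 2\sinh(\Theta_n/2)$.

\subsubsection{Consistency}

From \eqref{eq:averaged} and $\cosh x \le 1 + |\sinh x|$,
\[
|S_n| \le |\bar Y C_n| \le |\bar Y|\,\|C_n\| \le |\bar Y|\big(1 + |S_n|/2\big).
\]
Together with $|x| \le |\sinh x|$, this gives
\begin{equation}
\label{eq:consistency}
|\Theta_n| \le |S_n| \le 2|\bar Y| \qquad \text{whenever } |\bar Y| \le 1.
\end{equation}
By the strong law $\bar Y \to 0$, so $\Theta_n \to 0$ and $\Xr \to M$ almost surely. (The bound \eqref{eq:consistency} holds for any choice of center. Centering at the average of a fixed sample shows that $\Xr$ is a continuous, hence measurable, function of the sample.)

\subsubsection{Asymptotic normality}

By \eqref{eq:Hbounds}, Lemma \ref{lem:LLN} applies to $f = \cH$. Thus, almost surely,
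\[
\cH_n \to \cH_\infty = \E\,\cH(Y_1,0) \succeq \Id.
\]
By \eqref{eq:Hvecd}, $\cH_\infty$ acts on $\Sym(p)$ as the matrix $K$ in the coordinates $\vecd$. In particular, $K$ is finite and $K \succeq I$.

Now solve \eqref{eq:averaged} as $S_n = \cH_n^{-1}[\bar Y C_n]$. Almost surely, $\cH_n^{-1} \to \cH_\infty^{-1}$ and $C_n \to I$, while $\Theta_n - S_n = O(|\bar Y|^3)$ by \eqref{eq:consistency}. Therefore
\[
\vecd(\Theta_n) = K^{-1}\vecd(\bar Y) + o(|\bar Y|) \qquad \text{almost surely}.
\]
The CLT in $\R^q$ gives $\sqrt n\,\vecd(\bar Y) \Rightarrow N(0,\Sigma)$, and \eqref{eq:CLT} follows by Slutsky's lemma. \qed

%========================================================================
\end{document}
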